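# The Effective Number of Players in Collaborative PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative PAC learning, $k$ players can learn a common concept using $O(\ln k)$ times as many samples as a single player. We ask what should replace $k$ when the players serve the same $r$ subpopulations in different, known proportions. To every matrix $W$ of proportions we attach an integer $n(W)\le 2\min\{k,r\}$, the *effective number of players*. When each example carries its subpopulation, we prove that the optimal overhead, for large VC dimension and small error, is $\Theta(\ln n(W))$. This holds for every $W$, with universal constants. When subpopulations go unrecorded, we show that the overhead can be $2^{\Omega(\sqrt{\ln r})}$, even though $W$ is known exactly.

## 1 Introduction

Hospital administrators speak of a *case mix*: the proportions in which different kinds of patients come through the door. The term reflects a common situation, in which institutions draw on the same subpopulations and differ in how much they see of each.

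Blum, Haghtalab, Procaccia, and Qiao [2] used hospitals with different demographics to motivate collaborative PAC learning. In their model, $k$ distributions are labeled by one concept, and the learner must achieve error $\epsilon$ on all of them. The *overhead*, or sample complexity relative to a single player, is $O(\ln k)$ [2, 3, 15]. The demographics play no role in this bound, which is the same for nearly identical hospitals and for unrelated ones.

Suppose, then, that patients fall into $r$ *strata*, and a known matrix $W$ lists each hospital's case mix. The distribution within each stratum is unknown and arbitrary. The learner can request a random patient from any hospital, but cannot request a patient from a particular stratum. What is the optimal overhead as a function of $W$?

Counting hospitals or strata does not give the answer. As we will see, the overhead can be $\Theta(\ln\ln r)$ with about $2^r$ hospitals, and *adding* one hospital can reduce it from $\Theta(\ln k)$ to $O(1)$. The right quantity is the following.

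> The effective number of players $n_\theta(W)$ is the largest number of disjoint groups of patients such that each group makes up at least a $\theta$ fraction of some hospital, while all the groups together make up at most a $2\theta$ fraction of every hospital.

This number stabilizes at a value $n(W)$ once $\theta$ is small.

### 1.1 Overview of Results

Our main result concerns the setting in which the stratum is a visible feature of an example. In Theorem 3.4 we learn one classifier for all players from
$$O\left(\frac{d\ln(n_{\epsilon/8}/\delta)+r\ln(2r/\delta)}{\epsilon}\right)$$
samples, where $d$ is the VC dimension. In Theorem 4.1 we show that, for *every* $W$, some class of VC dimension at most $d$ requires $\Omega(d\ln(n_{4\epsilon})/\epsilon)$ samples, even if the players may receive different classifiers. Together these give the overhead $\Theta(\ln n(W))$.

A classifier may be forbidden to use demographic attributes that are available during training. Theorem 3.1 shows that overhead $O(\min\{\ln 2r,\ \ln n(W)\ln(1/\epsilon)\})$ is still achievable.

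In Theorem 4.6 we withhold the strata during training as well. We exhibit matrices whose overhead is then $\Omega(\ln k)=2^{\Omega(\sqrt{\ln r})}$, although recording the strata would bring it down to $O((\ln\ln k)^2)$. Exact aggregate demographics therefore cannot replace individual records.

Our bounds for these last two variants are not tight in general. The first leaves a factor of $\ln(1/\epsilon)$, and for the second our upper bound is $O(\sqrt r\ln 2r)$.

### 1.2 Related Work

Chen, Zhang, and Zhou [3] and Nguyen and Zakynthinou [15] improved the centralized bound of [2] to $O((d+k)\ln(k/\delta)/\epsilon)$, using an optimal single-player learner. Theorem 3.1 recovers this when $W$ is the identity, and borrows their use of boosting [5] with cheap, unreliable tests. For the identity matrix our lower bound reads $\Omega(d\ln(k)/\epsilon)$. That case is stated in [3] (see also [1, Problem 2]); our proof does not rely on it. The agnostic version of the problem is treated in [6, 16, 19]. None of these bounds depends on how the players overlap.

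Mohri, Sivek, and Suresh [14] learn against a prescribed set of mixtures, given samples from the components themselves. Multi-group learning, as in Tosh and Hsu [18], handles overlapping groups using samples from one fixed distribution. Kleinberg, Saberi, Tan, and Velegkas [11] relate the overlap between data providers to sample complexity, but their task is to estimate a discrete distribution.

Several of our tools come from elsewhere. We select mixtures by the Eisenberg–Gale program [4], whose optimality condition is also Lozanovskii's factorization [13]. Lemma 3.3 is a quantitative, finite relative of control-measure theorems such as that of Kalton and Roberts [9], and uses a standard blocking argument from Banach lattice theory [12]. Hidden difficulty levels and random linear labels appear in the round lower bound of Haghtalab, Montasser, and Qiao [7]. There the dimension is divided among the players. Here every level has dimension $\Omega(d)$, and the learner is fully adaptive. Section 4.2 uses polynomial fingerprints and the inductive proof of the Schwartz–Zippel lemma [17].

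## 2 Model

Let $\mathcal F$ be a class of binary functions on $\mathcal X$ with VC dimension at most $d$. There are $r$ unknown distributions $P_1,\dots,P_r$ on $\mathcal X\times\{0,1\}$, all labeled by the same $f^*\in\mathcal F$. For a probability vector $\lambda$, write $P_\lambda=\sum_g\lambda_gP_g$.

The known matrix $W$ has probability vectors $w_1,\dots,w_k$ as rows, and has no zero column. Player $i$ has distribution $D_i=P_{w_i}$. The learner adaptively chooses the player who supplies each sample, so it can sample $P_\lambda$ for any $\lambda$ in the convex hull $K$ of the rows. It *$(\epsilon,\delta)$-learns* if, with probability at least $1-\delta$, every player has error at most $\epsilon$. We take $\epsilon,\delta\in(0,1/2]$ and distinguish three settings.

- **Stratified.** Each sample reveals its stratum $g$, and the classifier may depend on $(g,x)$. When $g$ is a feature of $x$, this is an ordinary centralized classifier in the sense of [2].
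- **Blind.** Each sample reveals its stratum, but the classifier depends only on $x$.
- **Latent.** Strata are never revealed.

Our algorithms return a single classifier, whereas our lower bounds allow one per player. We use Hanneke's theorem [8] that $O((d+\ln(1/\delta))/\epsilon)$ samples suffice to $(\epsilon,\delta)$-learn on one realizable distribution. Accordingly, *overhead* means worst-case sample complexity divided by $d/\epsilon$, for constant $\delta$ and sufficiently large $d$.

For $v\in\mathbb R_{\ge0}^r$, let
$$\|v\|=\max_i\langle w_i,v\rangle .$$
This function is monotone, homogeneous and subadditive. If $\mathrm{err}(f)$ is the vector of errors $\mathrm{err}_g(f)$ of $f$ on the strata, the goal is $\|\mathrm{err}(f)\|\le\epsilon$. Inequalities between vectors are coordinatewise, and $v\mathbf 1_B$ denotes $v$ with the coordinates outside $B$ set to zero.

**Definition 2.1.** For $\theta\in(0,1/2]$, let $n_\theta=n_\theta(W)$ be the largest $n$ for which there are vectors $v_1,\dots,v_n\ge0$ with
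$$\sum_jv_j\le\mathbf 1,\qquad \|v_j\|\ge\theta\ \text{ for all }j,\qquad \Big\|\sum_jv_j\Big\|\le2\theta .$$

Here $v_j$ describes a group of patients by the fraction of each stratum that it contains.

**Proposition 2.2.** The number $n_\theta$ is non-increasing in $\theta$ and satisfies $2\le n_\theta\le2\min\{k,r\}$. It takes one value, denoted $n(W)$, for all $\theta\le\theta_0:=\frac12\min_g\max_iw_{ig}$.

Appendix A proves the proposition and verifies the following examples.

| Players | $n(W)$ |
|---|---|
| (a) One uniform player on each $s$-subset of the strata | $\Theta(r/s)$ |
| (b) For each nonempty $S\subseteq[r]$, a player who draws a uniform stratum from $S$ with probability $\sqrt{\lvert S\rvert/r}$, and from $[r]$ otherwise | $\Theta(\ln r)$ |
| (c) $s\ge2$ players, each with weight $1-1/s$ on a common stratum and $1/s$ on a private one | $\Theta(s)$ |
| (d) The players of (c), plus one who is uniform on the private strata | at most $4$ |

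## 3 Sample Complexity Upper Bounds

We first show how to boost over strata that cannot be sampled directly, which handles the blind setting. We then use this procedure to obtain the optimal overhead in the stratified setting.

### 3.1 Blind Setting

Boosting over the strata faces two obstacles. The mixture $\mu$ requested by the booster need not lie in $K$. Moreover, reaching error $\epsilon$ on a stratum that is rare at every hospital would be expensive and unnecessary.

One convex program removes both obstacles. We sample from the $\lambda\in K$ that maximizes $\sum_g\mu_g\ln\lambda_g$, and give stratum $g$ an error allowance proportional to $p_g=\mu_g/\lambda_g$. Small error on $P_\lambda$ means that most strata, as weighted by $\mu$, meet their allowances. The optimality of $\lambda$ means that every player can afford all the allowances at once.

---

**Algorithm 1** BOOST$(\pi,\theta,T)$, where $\pi$ is a probability vector on $[r]$

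Set $u\leftarrow\pi$. For $t=1,\dots,T$:

1. Set $\mu_{t,g}\leftarrow \dfrac{u_g}{2\sum_{g'}u_{g'}}+\dfrac1{2r}$ for each $g$.
2. Set $\lambda_t\leftarrow\arg\max_{\lambda\in K}\sum_g\mu_{t,g}\ln\lambda_g$ and $p_{t,g}\leftarrow\mu_{t,g}/\lambda_{t,g}$.
3. Obtain $h_t$ by $(\theta/1024,\,1/64)$-learning on $P_{\lambda_t}$.
4. Draw $N=\lceil1024r/\theta\rceil$ fresh samples from $P_{\lambda_t}$. Let $Y_g$ count those in stratum $g$ that $h_t$ misclassifies.
5. *Flag* each $g$ with $Y_g\ge N\theta\mu_{t,g}/8$, and double its weight $u_g$.

Return $h=\mathrm{maj}(h_1,\dots,h_T)$, $\ \lambda=\frac1T\sum_t\lambda_t$, and $p=\frac1T\sum_tp_t$.

---

**Theorem 3.1.** For every $W$ and $\mathcal F$, Algorithm 1 with suitable inputs $(\epsilon,\delta)$-learns in the blind setting, with sample complexity
$$O\left(\frac{d+r}{\epsilon}\left(\min\left\{\ln 2r,\ \ln(n_{\epsilon/4})\ln\frac1\epsilon\right\}+\ln\frac1\delta\right)\right).$$

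The proof uses two lemmas. The first says that few strata, as measured by $\pi$, exceed their allowances.

**Lemma 3.2.** For $\theta\le 1$, BOOST$(\pi,\theta,T)$ uses $O(T(d+r)/\theta)$ samples. Its output satisfies $\lambda\in K$, $\|p\|\le1$, and $\lambda_gp_g\ge1/(2r)$ for all $g$. Moreover, the set $B=\{g:\mathrm{err}_g(h)>\theta p_g\}$ satisfies
$$\mathbb E[\pi(B)]\le2e^{-T/20}.$$

*Proof.* The sample bound and $\lambda\in K$ are immediate. Since $\mu_t$ is positive and $K$ contains a positive vector, $\lambda_t$ is positive. The derivative of the objective at $\lambda_t$ in the direction $w_i-\lambda_t$ is $\langle w_i,p_t\rangle-1$, and it is at most zero. Hence $\|p_t\|\le1$, and so $\|p\|\le1$. By Cauchy–Schwarz,
$$\lambda_gp_g\ge\Big(\frac1T\sum_t\sqrt{\mu_{t,g}}\Big)^2\ge\frac1{2r}.$$

Condition on the history through step 3 of round $t$. By Markov's inequality, the expected fraction of the weight $u$ that is flagged is at most
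$$\sum_g2\mu_{t,g}\cdot\frac{8\lambda_{t,g}\,\mathrm{err}_g(h_t)}{\theta\mu_{t,g}}=\frac{16}\theta\langle\lambda_t,\mathrm{err}(h_t)\rangle .$$
This is at most $1/64$ when step 3 succeeds, and step 3 fails with probability at most $1/64$. The expected total weight therefore grows by a factor of at most $33/32$ per round. If $F_g$ counts the flags of $g$, then
$$\mathbb E\sum_g\pi_g2^{F_g}\le(33/32)^T .$$

Call round $t$ *bad for $g$* if $\mathrm{err}_g(h_t)>\theta p_{t,g}/4$. In such a round, $Y_g$ is binomial with mean above $N\theta\mu_{t,g}/4\ge128$, and the flagging threshold is below half its mean. By Chebyshev's inequality, $g$ escapes a flag with probability at most $4/128=1/32$. So the number $U_g$ of bad, unflagged rounds satisfies $\mathbb E\,2^{U_g}\le(33/32)^T$.

If at least $T/4$ rounds are bad for $g$, then $F_g\ge T/8$ or $U_g\ge T/8$. The expected $\pi$-mass of such strata is at most $2(33/32)^T2^{-T/8}\le2e^{-T/20}$.

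For any other $g$, each example misclassified by $h$ is misclassified in more than $T/4$ rounds that are not bad. Hence $\mathrm{err}_g(h)\le\frac4T\sum_t\theta p_{t,g}/4=\theta p_g$. $\square$

The second lemma chooses $\pi$ so that strata of small total mass matter little to any player. This is where the effective number of players enters.

**Lemma 3.3.** Let $\tau\in(0,1/2]$, let $L\ge1$ and $n\ge n_\tau$ be integers, and let $e\in[0,1]^r$ satisfy $\|e\|\le2^L\tau$. There is a probability vector $\pi$ such that, for every $B\subseteq[r]$,
$$\pi(B)\le(2n+2)^{-L}\quad\Longrightarrow\quad\|e\mathbf 1_B\|\le2\tau .$$

*Proof.* For a set $J$ of players, let $w_J$ be the coordinatewise maximum of their rows, with $w_\emptyset=0$. Choose $J$ to maximize $\langle w_J,e\rangle-\tau|J|$. Adding a player does not increase this quantity, so
$$\langle(w_i-w_J)_+,e\rangle\le\tau\qquad\text{for all }i.\tag{1}$$

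We claim that $|J|<(n+1)^L$. Assume $J\neq\emptyset$, and partition the strata into sets $S_j$, $j\in J$, with $w_J=w_j$ on $S_j$. Removing $j$ from $J$ decreases $\langle w_J,e\rangle$ by at most $\langle w_j,e\mathbf 1_{S_j}\rangle$. By optimality, $\|e\mathbf 1_{S_j}\|\ge\tau$.

Now take any $n+1$ nonnegative vectors of norm at least $\theta\ge\tau$ whose sum is at most $\mathbf 1$. Their sum has norm greater than $2\theta$, since otherwise scaling them by $\tau/\theta$ would contradict Definition 2.1. If $|J|\ge(n+1)^L$, we could add the vectors $e\mathbf 1_{S_j}$ in blocks of $n+1$, and repeat this $L$ times, to obtain $\|e\|>2^L\tau$. This proves the claim.

It follows that $Z=\langle w_J,e\rangle\le|J|\,\|e\|\le(2n+2)^L\tau$. Set $\pi_g=w_{J,g}e_g/Z$, or choose $\pi$ arbitrarily if $Z=0$. By (1), $\langle w_i,e\mathbf 1_B\rangle\le\tau+Z\pi(B)$ for every $i$. $\square$

*Proof of Theorem 3.1.* For the first bound, take $\pi$ uniform, $\theta=\epsilon$ and $T=\lceil20\ln(2r/\delta)\rceil$. Then $\Pr[B\ne\emptyset]\le r\,\mathbb E[\pi(B)]\le\delta$. When $B$ is empty, $\|\mathrm{err}(h)\|\le\epsilon\|p\|\le\epsilon$.

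For the second, obtain $\pi$ from Lemma 3.3 with $e=\mathbf 1$, $\tau=\epsilon/4$, $n=n_\tau$ and $L=\lceil\log_2(4/\epsilon)\rceil$. Put $M=(2n+2)^L$, $\theta=\epsilon/2$ and $T=\lceil20\ln(2M/\delta)\rceil$. By Markov's inequality, $\pi(B)\le1/M$ with probability at least $1-\delta$. In that case $\|\mathrm{err}(h)\|\le\theta\|p\|+\|\mathbf 1_B\|\le\epsilon$. $\square$

### 3.2 Stratified Setting

The factor $\ln(1/\epsilon)$ arose because the error on an exceptional stratum could be as large as 1. When strata are visible at prediction time, an exceptional stratum can keep the classifier it already had. We therefore halve the error in phases. Each phase needs Lemma 3.3 only with $L=3$, and the costs of the phases increase geometrically.

---

**Algorithm 2** STRATIFIED LEARNING

Set $n\leftarrow n_{\epsilon/8}$, $M\leftarrow(2n+2)^3$, $e\leftarrow\mathbf 1$ and $\sigma\leftarrow1$. Let $f$ be arbitrary. While $\sigma>\epsilon$:

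1. Set $\tau\leftarrow\sigma/8$ and $\delta'\leftarrow\delta\epsilon/(2\sigma)$. If $\|e\|>\sigma$, halt and return $f$.
2. Obtain $\pi$ from Lemma 3.3 for $e$, $\tau$, $n$ and $L=3$.
3. Set $(h,\lambda,p)\leftarrow\mathrm{BOOST}(\pi,\tau,\lceil20\ln(4M/\delta')\rceil)$.
4. Draw $N=\lceil32r\ln(2r/\delta')/\tau\rceil$ fresh samples from $P_\lambda$. Let $G$ be the set of strata $g$ in which $h$ misclassifies at most $\frac32N\tau\lambda_gp_g$ of them.
5. For $g\in G$, set $f(g,\cdot)\leftarrow h$ and $e_g\leftarrow\min\{1,2\tau p_g\}$. Then set $\sigma\leftarrow\sigma/2$.

Return $f$.

---

**Theorem 3.4.** For every $W$ and $\mathcal F$, Algorithm 2 $(\epsilon,\delta)$-learns in the stratified setting, with sample complexity
$$O\left(\frac{d\ln(n_{\epsilon/8}/\delta)+r\ln(2r/\delta)}\epsilon\right).$$

*Proof.* We maintain the invariant $\mathrm{err}(f)\le e$ and $\|e\|\le\sigma$, which holds initially. Consider a phase that starts with it. Since $\tau>\epsilon/8$, we have $n\ge n_\tau$, so Lemma 3.3 applies.

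Let $B=\{g:\mathrm{err}_g(h)>\tau p_g\}$. By Lemma 3.2 and Markov's inequality, $\pi(B)\le1/M$ except with probability $\delta'/2$. In that case $\|e\mathbf 1_B\|\le2\tau$.

In step 4, put $m_g=N\tau\lambda_gp_g$, which is at least $16\ln(2r/\delta')$ by Lemma 3.2. The number of mistakes in stratum $g$ is binomial with mean $N\lambda_g\mathrm{err}_g(h)$. By Chernoff bounds, a stratum outside $B$ is omitted from $G$ with probability at most $\exp(-m_g/12)$. A stratum with $\mathrm{err}_g(h)>2\tau p_g$ is included with probability at most $\exp(-m_g/16)$. Except with probability $\delta'/2$, neither event occurs for any stratum.

On these events, the updated vector $e'$ bounds the errors of the updated classifier, and
$$\|e'\|\le2\tau\|p\|+\|e\mathbf 1_B\|\le4\tau=\sigma/2 .$$
The values of $\delta'$ sum to at most $\delta$, which proves correctness.

Number the phases backwards from $j=0$. Phase $j$ has $2^j\epsilon<\sigma\le2^{j+1}\epsilon$. Since $2\le n\le2r$, it uses
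$$O\left(\frac{d\ln(n/\delta)+r\ln(2r/\delta)+(d+r)j}{2^j\epsilon}\right)$$
samples. Summing over $j$ completes the proof. $\square$

## 4 Sample Complexity Lower Bounds

Both of our lower bounds come from one family of hard instances. Section 4.1 builds it and matches Theorem 3.4. Section 4.2 applies it to latent strata.

### 4.1 Tight Lower Bound for the Stratified Setting

**Theorem 4.1.** There are universal constants $c,C>0$ with the following property. For every $W$, every $\epsilon\le1/8$ and $\delta\le1/4$, and every $d\ge C\ln\ln(2n_{4\epsilon})$, there is a class of VC dimension at most $d$ for which $(\epsilon,\delta)$-learning in the stratified setting requires $c\,d\ln(n_{4\epsilon})/\epsilon$ samples. This holds even if each player may receive a different classifier.

Together with Theorem 3.4 and Proposition 2.2, this gives our characterization.

**Corollary 4.2.** Let $W$ be arbitrary, $\epsilon\le\theta_0/4$, $\delta=1/4$, and $d\ge Cr\ln(2r)$ for a sufficiently large universal $C$. The optimal sample complexity in the stratified setting, in the worst case over classes of VC dimension at most $d$, is
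$$\Theta\left(\frac{d\ln n(W)}\epsilon\right).$$

The hard instance contains a sequence of secrets, each taking $\Omega(d)$ informative samples to learn. Until one secret is learned, the learner cannot tell which players are the best sources for the later ones. The following object describes where the informative samples lie.

**Ladders.** A *ladder* for $W$, of height $T\geq 1$ and scale $\theta$, assigns a vector $\alpha_\rho\in[0,1]^r$ to each binary string $\rho$ of length at most $T$, subject to three conditions.

- **(L1)** If $\rho'$ extends $\rho$, then $\alpha_{\rho'}\le\alpha_\rho$.
- **(L2)** For every $\omega\in\{0,1\}^T$, we have $\|\alpha_\omega\|\ge\theta$.
- **(L3)** If $\rho$ has length $s$ and $\omega\in\{0,1\}^T$ is a uniformly random extension of $\rho$, then every player $i$ satisfies $\sum_{j=s}^T\mathbb E\langle w_i,\alpha_{\omega_{\le j}}\rangle\le4\theta$.

**Hard instance distribution.** Fix a ladder and a positive integer $d'$ with
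$$(T+1)\,d'\,2^{-d'}\le1/100.\tag{2}$$
Let $\mathbb F$ be the field of order $2^{2d'}$, identified as a vector space with $\mathbb F_2^{2d'}$. For a polynomial $\phi$ over $\mathbb F$ and $\xi\in\mathbb F$, define
$$\mathrm{bit}_\phi(\xi)=\langle\phi(0),\xi\rangle\in\mathbb F_2,\qquad \mathrm{sym}_\phi(\xi)=(\phi(\xi),\mathrm{bit}_\phi(\xi)).$$

- *Instance space.* It consists of a point $\bot$ and all pairs $(\xi,z)$, where $\xi\in\mathbb F$ and $z=(z_0,\dots,z_{T-1})\in(\mathbb F\times\mathbb F_2)^T$.
- *Hypothesis class.* A hypothesis is given by polynomials $\phi_0,\dots,\phi_T$ of degree at most $d'$. The *depth* of $(\xi,z)$ is the least $j$ with $z_j\ne\mathrm{sym}_{\phi_j}(\xi)$, or $T$ if there is none. A point of depth $j$ has label $\mathrm{bit}_{\phi_j}(\xi)$, and $\bot$ has label 0.
- *Target.* The polynomials and a string $\omega\in\{0,1\}^T$ are chosen independently and uniformly.
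- *Strata.* A sample from $P_g$ has a hidden *level* $\ell\in\{-1,0,\dots,T\}$, with $\Pr[\ell\ge j]=\alpha_{\omega_{\le j}}(g)$ for $0\le j\le T$. Level $-1$ yields $\bot$. Otherwise $\xi$ is uniform, $z_j=\mathrm{sym}_{\phi_j}(\xi)$ for $j<\ell$, and the remaining $z_j$ are independent and uniform. The target supplies the label.

To make the stratum a feature of the instance, one can append $g$ as a coordinate that all hypotheses ignore. This changes nothing below.

Although a hypothesis contains $T+1$ polynomials, the class has the dimension of just one, up to a constant factor. The proof is in Appendix B.1.

**Claim 4.3.** The class has VC dimension less than $16(d'+1)$.

**Lemma 4.4.** Suppose an algorithm draws at most $m=(T+1)d'/(40\theta)$ samples from this random instance. With probability greater than $1/4$, it gives some player a classifier with error greater than $\theta/4$.

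*Proof.* We first modify the training labels, giving each sample of level $\ell\geq 0$ the label $\mathrm{bit}_{\phi_\ell}(\xi)$. This changes a label only if $\ell<T$ and the uniform symbol $z_\ell$ happens to equal $\mathrm{sym}_{\phi_\ell}(\xi)$. By (L3), a sample has nonnegative level with probability at most $4\theta$. The original and modified runs therefore differ with probability at most $4\theta m2^{-2d'}\le0.001$. We analyze the modified run, still measuring errors against the true target.

At any time, let $N_j$ be the number of samples so far with level at least $j$. The *stage* is the least $s\geq 0$ with $N_s<d'$. If there is no such $s\le T$, that is, if $N_T\ge d'$, the run is *complete*. The stage never decreases.

A *collision* occurs when a sample drawn in stage $s$ has level at least $s$, and its $\xi$ lies in the $\mathbb F_2$-span of those of the earlier samples of level at least $s$. At most $d'$ samples per stage are at risk, and each collides with probability at most $2^{-d'}$. By (2), a collision occurs with probability at most $0.01$.

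The next claim, proved in Appendix B.2, says that the learner cannot see beyond its stage.

**Claim 4.5.** Fix $t\geq 0$ and $s\le T$. Let the record $R$ consist of the algorithm's coins, $\omega_{\le s}$, the polynomials $\phi_0,\dots,\phi_{s-1}$, and the first $t$ samples, each with its truncated level $\min\{\ell,s\}$. The record determines whether, after $t$ samples, the run is in stage $s$ with no collision so far. Given any record for which this holds, $\omega$ is a uniform extension of $\omega_{\le s}$.

Define the *gain* of a sample of level $\ell$ drawn in stage $s$ to be $|\{j:s\le j\le\ell\}|$. Samples drawn after a collision or after completion have gain zero. The record determines which player is queried next, so Claim 4.5 and (L3) bound the expected gain of each sample by $4\theta$.

For every $j$, the first $d'$ samples of level at least $j$ are drawn in stages at most $j$. Completion without a collision therefore requires total gain at least $(T+1)d'$. By Markov's inequality, this has probability at most $4\theta m/((T+1)d')=0.1$. Thus the run ends with $N_T<d'$ with probability at least $0.89$.

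Condition on such a run, including the coins, all samples and their levels, $\omega$, and $\phi_0,\dots,\phi_{T-1}$. The polynomial $\phi_T$ has affected only the labels of level-$T$ samples. Hence $\phi_T(0)$ is uniform subject to fewer than $d'$ linear equations over $\mathbb F_2$. For all but a $2^{-d'}$ fraction of $\xi$, the value $\mathrm{bit}_{\phi_T}(\xi)$ is an unbiased bit.

By (L2), some player has mass at least $\theta$ on level $T$. Let $X\in[0,1]$ be the error of that player's classifier conditioned on level $T$. Points of level $T$ have depth $T$, and their distribution does not depend on $\phi_T$. Therefore $\mathbb E X\ge(1-2^{-d'})/2\ge0.49$, which gives $\Pr[X>1/4]\ge(0.49-0.25)/0.75=0.32$. The overall failure probability is at least $0.89\cdot0.32-0.001>1/4$. $\square$

*Proof of Theorem 4.1.* Let $\theta=4\epsilon$ and $T=\lfloor\log_2n_\theta\rfloor$. Index $2^T$ of the vectors in Definition 2.1 by the strings $\omega\in\{0,1\}^T$. Let $\alpha_\rho$ be the sum of the $v_\omega$ over all $\omega$ extending $\rho$.

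Conditions (L1) and (L2) are immediate. In (L3), the $j$th term equals $2^{s-j}\langle w_i,\alpha_\rho\rangle\le2^{s-j}\cdot2\theta$, so the sum is at most $4\theta$. Take $d'=\lfloor d/16\rfloor-1$, which satisfies (2) when $C$ is large enough. The theorem follows from Claim 4.3 and Lemma 4.4. $\square$

### 4.2 Lower Bound for Latent Strata

With recorded strata, the overhead is always $O(\ln 2r)$. We now show that no polylogarithmic bound holds in the latent setting.

**Theorem 4.6.** For every integer $b\ge1$, there is a matrix $W$ with $k=2^{2^b}$ players and $r=2^{O(b^2)}$ strata that has the following property. For all $\epsilon\le1/(16b2^b)$, $\delta\le1/4$ and $d\ge Cb$, some class of VC dimension at most $d$ requires $\Omega(2^bd/\epsilon)$ samples in the latent setting, even with a different classifier for each player. Here $C$ is a universal constant.

We build a tall ladder directly on the players, and then show that its instances can be assembled from few strata. The way they are assembled depends on all of $\omega$, which is harmless because the learner never sees a stratum.

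*Proof.* Let $T=2^b$ and $\theta=4\epsilon\le1/(4Tb)$. Choose a prime $q$ with $bT^2\le q\le2bT^2$. Enumerate $\{0,1\}^b\subseteq\mathbb F_q^b$ as $\beta_1,\dots,\beta_T$. Let $\chi_t$ be the multilinear polynomial that is 1 at $\beta_t$ and 0 at the other Boolean points. For a binary string $\rho$ of length at most $T$, put $\Phi_\rho=\sum_{t\le|\rho|}\rho_t\chi_t$.

*The ladder.* The players are the strings $y\in\{0,1\}^T$. For $\rho$ of length $t$, define
$$A_\rho(y)=\Pr_{\zeta\in\mathbb F_q^b}\big[\Phi_{y_{\le t}}(\zeta)=\Phi_\rho(\zeta)\big],\qquad \alpha_\rho(y)=\theta\left(A_\rho(y)+\frac{(T-t)b}q\right).$$
These values lie in $[0,1]$. We claim that they form a ladder for the $k\times k$ identity matrix.

If $y$ extends $\rho$, then $A_\rho(y)=1$, which gives (L2). Otherwise $A_\rho(y)\le b/q$, because a nonzero polynomial of degree at most $b$ vanishes on at most a $b/q$ fraction of $\mathbb F_q^b$ [17]. So the sum in (L3) is at most
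$$\theta\sum_{j=s}^T\left(2^{s-j}+\frac{(T-j+1)b}q\right)\le\theta\left(2+\frac{(T+1)(T+2)}{2T^2}\right)\le4\theta .$$
Condition (L1) will follow from the decomposition below.

*The strata.* For $t\in[T]$, $l\in[b]$ and $\zeta\in\mathbb F_q^{l-1}$, consider the line
$$\Lambda(u)=(\zeta_1,\dots,\zeta_{l-1},\,u,\,\beta_{t,l+1},\dots,\beta_{t,b}).$$
A stratum is a tuple $(t,l,\zeta,c,\psi)$, where $c$ is a bit and $\psi:\mathbb F_q\to\mathbb F_q$ is affine. Player $y$ draws $t$, $l$ and then $\zeta$ uniformly, and sets $c=y_t$ and $\psi=\Phi_{y_{\le t}}\circ\Lambda$. After deleting unused strata, this defines $W$, with $r\le2Tb\,q^{b+1}=2^{O(b^2)}$.

*The decomposition.* Fix $\omega$ and abbreviate $A_t=A_{\omega_{\le t}}(y)$. The ladder assigns player $y$ probability $\theta(A_{t-1}-A_t+b/q)$ of level $t-1$, for $t\in[T]$, and probability $\theta A_T$ of level $T$. We express each of these as a nonnegative combination of the entries of $w_y$, with coefficients independent of $y$.

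Fix $t$ and let $\Delta=\Phi_{y_{\le t}}-\Phi_{\omega_{\le t}}$. For $0\le l\le b$, let $Z_l$ be the probability that $\Delta$ vanishes when its first $l$ arguments are uniform and the others agree with $\beta_t$. If $y_t=\omega_t$, then $A_t=A_{t-1}$. If $y_t\ne\omega_t$, then $Z_0=0$ and $Z_b=A_t$. Consequently,
$$A_{t-1}-A_t+\frac bq=\begin{cases}\sum_{l=1}^b\frac1q,&y_t=\omega_t,\\[4pt] A_{t-1}+\sum_{l=1}^b\left(\frac1q+Z_{l-1}-Z_l\right),&y_t\ne\omega_t.\end{cases}\tag{3}$$

Given $\omega$, a stratum $(t,l,\zeta,c,\psi)$ of player $y$ determines which case holds. It also determines the affine function $\Gamma=\psi-\Phi_{\omega_{\le t}}\circ\Lambda=\Delta\circ\Lambda$. We have
$$\frac1q+Z_{l-1}-Z_l=\mathbb E_\zeta\left[\frac1q+\mathbb I[\Gamma(\beta_{t,l})=0]-\Pr_u[\Gamma(u)=0]\right].$$
The quantity in brackets lies in $[0,2]$, since an affine function that is nonzero at $\beta_{t,l}$ has at most one root. The strata with $l=b$ also give
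$$A_t=\mathbb E_\zeta\Pr_u[\Gamma(u)=0],\qquad A_{t-1}=\mathbb E_\zeta\Pr_u\big[\Gamma(u)=(c-\omega_t)\chi_t(\Lambda(u))\big].$$

Every player draws each pair $(t,l)$ with probability $1/(Tb)$. By (3), the probability of level $t-1$ is therefore $\langle w_y,a^{(t-1)}\rangle$, for a vector $a^{(t-1)}$ with entries in $[0,3Tb\theta]$ that is supported on strata with first coordinate $t$. Likewise, the probability of level $T$ is $\langle w_y,a^{(T)}\rangle$, with entries in $[0,Tb\theta]$. These vectors do not depend on $y$. Their nonnegativity proves (L1), and their sum is at most $4Tb\theta\le1$ in every coordinate.

Let $P_g$ generate a point of level $\ell\geq 0$ with probability $a^{(\ell)}_g$, and $\bot$ otherwise. Then $\sum_gw_{yg}P_g$ is exactly player $y$'s distribution in the hard instance of the ladder. Every such instance is thus a valid latent instance for $W$. Claim 4.3 and Lemma 4.4, with $d'=\lfloor d/16\rfloor-1$, complete the proof. $\square$

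Knowing $W$ still has some value in the latent setting. By the Kiefer–Wolfowitz theorem [10] and Carathéodory's theorem, there is a distribution $\nu$ on $O(r^2)$ players such that $\langle w_i,v\rangle^2\le r\sum_j\nu_j\langle w_j,v\rangle^2$ for all $i$ and $v$. It therefore suffices to reach error $\epsilon/\sqrt r$ on those players. Theorem 3.1, applied to them with the identity matrix, does so with overhead $O(\sqrt r\ln 2r)$. We leave open whether the worst-case latent overhead is polynomial in $r$.

## References

[1] P. Awasthi, N. Haghtalab, and E. Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. *COLT*, 2023.

[2] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

[3] J. Chen, Q. Zhang, and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. *NeurIPS*, 2018.

[4] E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Ann. Math. Statist.*, 1959.

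[5] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[6] N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

[7] N. Haghtalab, O. Montasser, and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.

[8] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.

[9] N. J. Kalton and J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Trans. AMS*, 1983.

[10] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[11] J. Kleinberg, A. Saberi, X. Tan, and G. Velegkas. Learning distributions from multiple data providers. arXiv:2607.24732, 2026.

[12] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II: Function Spaces*. Springer, 1979.

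[13] G. Ya. Lozanovskii. On some Banach lattices. *Siberian Math. J.*, 1969.

[14] M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. *ICML*, 2019.

[15] H. L. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. *NeurIPS*, 2018.

[16] B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.

[17] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *JACM*, 1980.

[18] C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

[19] Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. *COLT*, 2024.

# A Omitted Proofs from Section 2

## A.1 Proof of Proposition 2.2

Scaling the vectors down proves monotonicity, and $v_1=v_2=\theta\mathbf 1$ shows that $n_\theta\ge2$.

Let $v_1,\dots,v_n$ satisfy Definition 2.1, with sum $v$. A fixed player can have $\langle w_i,v_j\rangle\ge\theta$ for at most two indices $j$, so $n\le2k$. Put $M_g=\max_iw_{ig}$. Then $M_gv(g)\le\|v\|\le2\theta$, and hence
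$$n\theta\le\sum_j\|v_j\|\le\sum_gM_gv(g)\le2r\theta .$$
Finally, if $\theta\le\theta_0$, the inequality $M_gv(g)\le2\theta$ already implies $v\le\mathbf 1$. The other constraints are invariant under scaling, so $n_\theta$ is constant in this range. $\square$

## A.2 The Examples

**(a)** Each $v_j$ has coordinate sum at least $s\theta$. The uniform vector lies in $K$, so $\sum_jv_j$ has coordinate sum at most $2r\theta$. Thus $n\le2r/s$. Two copies of $\theta\mathbf 1_S$ for each of $\lfloor r/s\rfloor$ disjoint $s$-sets $S$ give $n\ge2\lfloor r/s\rfloor$.

**(b)** Let $N(v)=\max_{S\neq\emptyset}\sum_{g\in S}v(g)/\sqrt{r|S|}$, and let $\bar v$ be the mean of the coordinates of $v$. Then $N(v)\le\|v\|\le N(v)+\bar v\le2N(v)$.

For the upper bound, each $v_j$ has a set $S_j$ witnessing $N(v_j)\ge\theta/2$. Suppose $m$ of these sets have size in $[s,2s)$. Their union has size at most $2ms$ and witnesses $N(\sum_jv_j)\ge\theta\sqrt{m/8}$, so $m\le32$. Summing over dyadic $s$ gives $n\le32(1+\log_2r)$.

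For the lower bound, let $\theta\le1/\sqrt r$. Choose disjoint sets $S_j$ of sizes $16^j\le r/16$, for $j=0,1,\dots$, and put $v_j=\theta\sqrt{r/|S_j|}\,\mathbf 1_{S_j}$. Then $\|v_j\|\ge\theta$. For $v=\sum_jv_j$ and any nonempty $S$,
$$\frac{\sum_{g\in S}v(g)}{\sqrt{r|S|}}\le\theta\sum_j\min\left\{\frac{4^j}{\sqrt{|S|}},\frac{\sqrt{|S|}}{4^j}\right\}\le\frac{4\theta}3\max_{a\in[1/4,1]}\left(a+\frac1{4a}\right)=\frac{5\theta}3 .$$
Also $\bar v=\theta\sum_j\sqrt{|S_j|/r}\le\theta/3$. Hence $\|v\|\le2\theta$ and $n=\Omega(\ln r)$.

**(c)** For $\theta\le1/s$, let $v_j$ equal $s\theta$ on the $j$th private stratum and zero elsewhere. This gives $n\ge s$, and Proposition 2.2 gives $n\le2s$.

**(d)** If $w'$ is the new row, every row is at most $w_1+w'$. Therefore $n\theta\le\langle w_1+w',\sum_jv_j\rangle\le4\theta$. $\square$

# B Omitted Lower Bound Proofs

## B.1 Proof of Claim 4.3

The point $\bot$ belongs to no shattered set. Fix a set of $16(d'+1)$ other points, and group them by their value of $\xi$. We count the labelings of this set.

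Given a hypothesis, choose a deepest point in each group as its *leader*. Select the $d'+1$ groups with the deepest leaders, or all groups if there are fewer.

Consider a selected group whose leader $(\xi,z)$ has depth $\ell$. For a point $(\xi,z')$ in the group, let $c$ be the length of the longest common prefix of $z$ and $z'$.

- If $c<\ell$, the point has depth $c$, and its label is the bit component of $z_c$.
- If $c\ge\ell$, the point has depth exactly $\ell$, and it has the leader's label.

Mark a point of the group with the least value of $c$ among those with $c\geq\ell$; the leader itself is eligible. The leader, its label and the marked point determine all labels in the group.

If some groups are unselected, let $\ell^*$ be the least depth of a selected leader. For each $j<\ell^*$, the selected leaders display the values of $\phi_j$ at $d'+1$ distinct arguments, and so determine $\phi_j$. All unselected points have depth at most $\ell^*$. Their labels are therefore determined once $\ell^*$ and $\phi_{\ell^*}(0)$ are also given.

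The set of selected leaders and the set of marked points each have at most $(16e)^{d'+1}$ possibilities. Since $T+1\le2^{d'}$ by (2), the number of labelings is at most
$$(16e)^{2(d'+1)}\cdot2^{d'+1}\cdot(T+1)\,2^{2d'}\le\big(16\,(16e)^2\big)^{d'+1}<2^{16(d'+1)} .$$
So the set is not shattered. $\square$

## B.2 Proof of Claim 4.5

The truncated levels determine $N_0,\dots,N_s$ at every time up to $t$. Thus they determine whether the current stage is $s$ and, if it is, all earlier stages. With the values of $\xi$, they also determine whether a collision has occurred.

Fix a record in stage $s$ with no collision, and call its samples of level at least $s$ *deep*. There are fewer than $d'$ of them. Each was drawn in a stage at most $s$, so their first coordinates $\xi_1,\xi_2,\dots$ are linearly independent over $\mathbb F_2$. In particular, they are distinct and nonzero.

For a uniform polynomial $\phi$ of degree at most $d'$, the values $\phi(0),\phi(\xi_1),\phi(\xi_2),\dots$ are independent and uniform, by interpolation. By linear independence, the symbols $\mathrm{sym}_\phi(\xi_1),\mathrm{sym}_\phi(\xi_2),\dots$ are then independent and uniform as well.

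We now compute the probability of the recorded samples given the coins, $\omega$ and $\phi_0,\dots,\phi_{s-1}$. The record fixes the sequence of queried players. Fix any assignment of exact levels to the deep samples. Each label of a deep sample, and each of its symbols $z_j$ with $j\ge s$, is either fresh uniform noise or a value $\mathrm{sym}_{\phi_j}(\xi)$ or $\mathrm{bit}_{\phi_j}(\xi)$ with $j\ge s$. No pair $(j,\xi)$ is used twice. These entries are therefore jointly uniform, whichever levels were assigned. All other entries of the samples involve only fresh noise and $\phi_0,\dots,\phi_{s-1}$.

Summing over the assignments, the probability of the record depends on $\omega$ only through the probabilities of the truncated levels. These are determined by $\alpha_{\omega_{\le j}}$ for $j\le s$. Every extension of $\omega_{\le s}$ thus gives the record the same probability, and the claim follows from Bayes' rule. $\square$
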